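# The posterior of a stable Lévy driven SDE in closed form, up to the optimal error 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic differential equation (SDE) driven by a symmetric $\beta$-stable Lévy process, $1\le\beta<2$, observed at $N$ equidistant times in a fixed interval. Bayesian inference for this model is based on an Euler quasi-likelihood, and we ask how closely an explicit formula can reproduce the exact posterior. We give a closed-form quasi-likelihood whose logarithm is within $O(1/N)$ of the exact log-likelihood of the whole sample. The bound is uniform in the parameter and needs no assumption on the law of the data, so it passes to the posterior and the marginal likelihood under any prior. No formula that uses the coefficients only near the data can improve this order. For $\beta>1$ we also find the leading term of the distance between the Euler quasi-posterior and the exact posterior. It has the much larger order $N^{1/2-1/\beta}$.

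## 1 Introduction

SDEs with stable noise are standard models for heavy-tailed dynamics, but their transition densities are rarely explicit. Jasra, Kamatani and Masuda [8] therefore combine a prior with the Euler quasi-likelihood of [12]. They prove a Bernstein–von Mises theorem for the resulting quasi-posterior and sample it by Markov chain Monte Carlo (MCMC). This leaves open how far their target is from the posterior itself, and how close any equally explicit target could be.

Point estimation does not require an answer. The estimators in [5, 11, 12] rest on approximately centred estimating functions, whereas a posterior or a Bayes factor integrates the likelihood over all parameter values. To control that integral for every prior, one needs relative errors in the transition density whose sum over the $N$ steps tends to zero, uniformly in the parameter.

For diffusions, this accuracy comes from the expansions of Dacunha-Castelle and Florens-Zmirou [6] and Aït-Sahalia [1]. For stable noise, the closest results we know are the following. Knopova and Kulik [9, Theorem 2.1] approximate the density over a step $h$ by a stable kernel, with relative error $O((h^{1/\beta}+|y-x|)^{\vartheta})$ for any $\vartheta<1$. Kulik [10] gives related bounds for a much wider class of processes. The sums of these bounds diverge. Clément [4] bounds the total variation distance between the laws of the sampled SDE and its Euler scheme. For $\beta>1$, non-constant scale and truncated jumps, her rate is $N^{1/2-1/\beta}$. That estimate does not control the likelihood away from the data-generating parameter.

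We obtain three results.

- We give an explicit approximation to the transition density with relative error $O(h(h+|y-x|^2))$. The error in the whole log-likelihood is then $O(1/N)$. The formula keeps the normal-mixture form used by the sampler of [8].
- We show that the order $1/N$ is optimal. At this order the likelihood depends on the coefficients in regions that the data never visit.
- We show that, to leading order, the exact posterior is the quasi-posterior of [8] translated by an explicit vector in the drift parameter. This gives the exact rate and constant of their distance.

Several ingredients are borrowed. The parametrix along the backward drift flow is from [9]. The two half-steps of the drift are Strang splitting, used for diffusion likelihoods in [14]. Our change of variable extends the Möbius covariance of the fractional Laplacian [3] to general maps. Non-local terms in small-time expansions are known in other settings [2, 7].

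Section 2 gives the model, the formula and the first two results. Section 3 treats the Euler quasi-posterior, and Section 4 has two examples. The proofs are in the appendices.

## 2 Stable-Lévy SDEs, Likelihood and Posterior

### 2.1 Setup

Let $X$ solve the one-dimensional equation
$$dX_t=a(X_t,\theta)\,dt+c(X_{t-},\theta)\,dJ_t,\qquad \mathbb E e^{iuJ_1}=e^{-|u|^\beta},\tag{2.1}$$
where $J$ is a Lévy process and $\beta\in[1,2)$ is known. Write $\phi$ for the density of $J_1$. In this section $\theta$ ranges over any measurable space $\Theta$, so nonparametric models are included. Primes on $a$ and $c$ are derivatives in $x$, and we usually omit $\theta$. The symbol $\lesssim$ means inequality up to a constant, and $\asymp$ means this in both directions.

**Assumption 1** (Regularity). The functions $a$ and $c$ are jointly measurable and of class $\mathcal C^4$ in $x$, and $c>0$. Moreover:

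1. $\sup_\theta\{|a(x,\theta)|+c(x,\theta)\}\lesssim1+|x|$.
2. On each compact set of $x$, the function $1/c$ and the first four derivatives of $a$ and $c$ are bounded uniformly in $\theta$.

Then (2.1) has a unique strong solution. Appendix A shows that for $h\le1$ it has a transition density $p_h(x,y)$ that is continuous in $y$.

We observe $X^N=(X_{nh})_{0\le n\le N}$, where $h=T/N$ and $T$ is fixed. Put $\Delta_nX=X_{nh}-X_{(n-1)h}$. Given $X_0$, the exact likelihood and the exact posterior for a prior $\Pi$ are
$$\mathbb L_N(\theta)=\prod_{n=1}^Np_h(X_{(n-1)h},X_{nh}),\qquad \Pi_N(d\theta)\propto\mathbb L_N(\theta)\,\Pi(d\theta).$$
The quasi-likelihood $\mathbb L_N^E$ and quasi-posterior $\Pi_N^E$ of [8] replace $p_h$ by
$$p_h^E(x,y)=\frac{\phi(\epsilon)}{h^{1/\beta}c(x)},\qquad \epsilon=\frac{y-x-ha(x)}{h^{1/\beta}c(x)}.\tag{2.2}$$
As in [8], $\|\nu\|_{\rm TV}=\sup_{|f|\le1}|\int f\,d\nu|$.

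### 2.2 A corrected quasi-posterior and its sampler

We need four functions that depend only on $\beta$:
$$g=\frac{\phi'}{\phi},\qquad k(z)=1+\beta+zg(z),$$
$$\mu(z)=(\beta-1)\int_{|z|}^\infty w\phi(w)\,dw,\qquad \chi(z)=z^3g(z)+(1+\beta)\frac{\mu(z)}{\phi(z)}.$$
For $\beta=1$ we set $\mu\equiv1/\pi$. We also need two functions of the coefficients:
$$\omega=a'-\frac{ac'}{c},\qquad S=cc''-\tfrac12(c')^2.$$
Here $S$ is the Schwarzian derivative of the inverse Lamperti map, written in the variable $x$. Put
$$x_+=x+\tfrac h2a(x),\qquad y_-=y-\tfrac h2a(y),\qquad z=\frac{y_--x_+}{h^{1/\beta}\sqrt{c(x_+)c(y_-)}},$$
and define
$$\begin{aligned}
q_h(x,y)={}&\frac{c(x_+)^{(\beta-1)/2}}{h^{1/\beta}\,c(y_-)^{(\beta+1)/2}}\;\phi(z)\\
&\times\exp\Big\{-\frac h2a'(y)+\frac h{12}\big(\omega(y)-\omega(x)\big)k(z)+\frac{h^{2/\beta}}{24}\big(S(x)+S(y)\big)\chi(z)\Big\}.
\end{aligned}\tag{2.3}$$
Let $\widetilde{\mathbb L}_N$ and $\widetilde\Pi_N$ be the quasi-likelihood and quasi-posterior built from $q_h$.

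Recall that $\phi$ is the density of $\sqrt V$ times an independent standard normal variable, where $\mathbb Ee^{-tV}=e^{-(2t)^{\beta/2}}$. Formula (2.3) is a positive factor times $\phi(z)$, so the augmentation of [8] still applies. Write $z_n(\theta)$ for the residual of the $n$th step. One draws $V_n$ from the law of $V$ given $z_n(\theta)$. One then makes a Metropolis step in $\theta$, with $\phi(z_n)$ replaced by $\exp(-z_n^2/2V_n)$. This chain leaves $\widetilde\Pi_N$ invariant.

The new inputs $k$ and $\chi$ can be tabulated once. For $\beta>1$ they are given by conditional moments of the latent variable:
$$k(z)=1+\beta-z^2\,\mathbb E[V^{-1}|z],\qquad \chi(z)=(\beta^2-1)\,\mathbb E[V|z]-z^4\,\mathbb E[V^{-1}|z].$$

### 2.3 Approximation theorem

**Theorem 2.1.** *Under Assumption 1, for each compact interval $U$ there are $C,h_0>0$ such that*
$$\Big|\log\frac{p_h(x,y)}{q_h(x,y)}\Big|\le Ch\big(h+|y-x|^2\big)\qquad(\theta\in\Theta,\ x,y\in U,\ h\le h_0).$$

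The proof is in Appendix A. Summing over $n$ and integrating against the prior gives the following.

**Corollary 2.2.** *Let $X^N$ be any data set in $U$, let $h\le h_0$, and put*
$$\varrho_N=\frac{CT}{N}\Big(T+\sum_{n=1}^N|\Delta_nX|^2\Big).$$
*Then, for every prior $\Pi$,*
$$\sup_\theta\Big|\log\frac{\mathbb L_N}{\widetilde{\mathbb L}_N}\Big|\le\varrho_N,\qquad
\Big|\log\frac{\int\mathbb L_N\,d\Pi}{\int\widetilde{\mathbb L}_N\,d\Pi}\Big|\le\varrho_N,\qquad
\sup_\theta\Big|\log\frac{d\Pi_N}{d\widetilde\Pi_N}\Big|\le2\varrho_N.$$

A semimartingale has bounded paths on $[0,T]$ and finite quadratic variation. Hence, for data sampled from any semimartingale, these three errors and $\|\Pi_N-\widetilde\Pi_N\|_{\rm TV}$ are $O_p(1/N)$. The model need not be correct or identifiable.

### 2.4 Optimality

**Theorem 2.3.** *Fix one pair $(a,c)$ satisfying Assumption 1 and a compact interval $U$. Let $\psi\ge0$ be smooth and not identically zero, with compact support disjoint from $U$. Let $p_h^\psi$ be the transition density for the pair $(a,(c^\beta+\psi)^{1/\beta})$. Then, for all small $h$,*
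$$\log\frac{p_h^\psi(x,y)}{p_h(x,y)}\gtrsim h|y-x|^{1+\beta}\qquad(x,y\in U).$$

The proof is in Appendix B.

Call an approximate likelihood *local* if, for data in $U$ and large $N$, it depends on the coefficients only through their restriction to a fixed compact interval containing $U$. This covers (2.2) and (2.3). It also covers formulas using any number of derivatives at the data, the drift flow over one step, or integrals between observations.

Choose $\psi$ supported outside that interval. A local formula then gives the same value for both pairs in Theorem 2.3. For at least one pair, its logarithm is therefore wrong by a constant times $h\sum_n|\Delta_nX|^{1+\beta}$ or more. This is at least of order $1/N$ along every càdlàg path in $U$ that has a jump. Likewise, under the uniform prior on the two pairs, the local posterior equals the prior, while the exact posterior is at distance $\gtrsim1/N$ from it.

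Thus Corollary 2.2 has the best order that a local formula can attain for all models and priors. We do not claim that $1/N$ is a lower bound for the posterior distance in each particular model.

## 3 Large sample error of the Euler quasi-posterior

### 3.1 Parametric setting

We now take the setting of [8]. Let $\theta=(\alpha,\gamma)$ range over a product $\Theta$ of two bounded convex domains, with $a=a(x,\alpha)$ and $c=c(x,\gamma)$. The data follow (2.1) with $\theta=\theta_0\in\Theta$. Define
$$C_\alpha=\int g^2\phi\,dz,\qquad C_\gamma=\int(1+zg)^2\phi\,dz,$$
and $I=\operatorname{diag}(I_\alpha,I_\gamma)$, where
$$I_\alpha=\frac{C_\alpha}T\int_0^T\frac{(\partial_\alpha a)^{\otimes2}}{c^2}(X_t,\theta_0)\,dt,\qquad
I_\gamma=\frac{C_\gamma}T\int_0^T\frac{(\partial_\gamma c)^{\otimes2}}{c^2}(X_t,\theta_0)\,dt.$$

**Assumption 2** (Smoothness, identifiability and prior).

1. The functions $a,c,a',c'$ and their first two $\theta$-derivatives are continuous on $\mathbb R\times\overline\Theta$.
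2. Almost surely, $I$ is positive definite, and $\theta_0$ is the only $\theta\in\overline\Theta$ with $(a,c)(X_t,\theta)=(a,c)(X_t,\theta_0)$ for almost every $t\le T$.
3. The prior has a bounded density that is continuous and positive at $\theta_0$.

### 3.2 Main result

**Theorem 3.1.** *Let $1<\beta<2$ and let Assumptions 1 and 2 hold. Put*
$$\delta_N=\sqrt N\,h^{1/\beta},\qquad \zeta=\frac{\beta-C_\gamma}{2T}\int_0^T\frac{c'\,\partial_\alpha a}{c}(X_t,\theta_0)\,dt.$$
*Then $\beta-C_\gamma>0$, and in probability*
$$\delta_N^{-1}\,\|\Pi_N-\Pi_N^E\|_{\rm TV}\to\Big(\frac2\pi\,\zeta^\top I_\alpha^{-1}\zeta\Big)^{1/2},$$
$$h^{1-2/\beta}\Big(\int\alpha\,d\Pi_N-\int\alpha\,d\Pi_N^E\Big)\to I_\alpha^{-1}\zeta.$$

The proof is in Appendix C. Whenever the integral in $\zeta$ is non-zero, the distance has exact order $N^{1/2-1/\beta}$. For the index $1.411$ fitted to stock data in [8], this is about $N^{-0.21}$. For $\beta=1.9$ it is about $N^{-0.03}$. The error of (2.3) is $O_p(N^{-1})$ in both cases.

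## 4 Examples

### 4.1 Linear drift and periodic scale

The numerical work in [8] uses $a=\alpha_1(x-\alpha_2)$ and $c=e^{\gamma\cos x}$. Assumption 1 holds on bounded parameter sets, and
$$\omega=\alpha_1\{1+\gamma(x-\alpha_2)\sin x\},\qquad S=e^{2\gamma\cos x}\big(\tfrac12\gamma^2\sin^2x-\gamma\cos x\big).$$
At the true parameter,
$$\zeta=-\frac{(\beta-C_\gamma)\gamma}{2T}\int_0^T\sin X_t\,\big(X_t-\alpha_2,\,-\alpha_1\big)^\top dt.$$

### 4.2 A solvable model

The case $\beta=1$, $a=0$, $c=(1+x^2)/2$ violates the growth condition, but gives an independent check of the Schwarzian term. Here $2\arctan X$ is the Cauchy process on the circle, so
$$p_h(x,y)=\frac1{\pi c(y)}\,\frac{\sinh h}{4\sinh^2(h/2)+h^2z^2}
=\frac{\phi(z)}{h\,c(y)}\exp\Big\{\frac{h^2}6-\frac{h^2}{12(1+z^2)}+O(h^4)\Big\}.$$
Since $S=1/2$ and $\chi(z)=4-2/(1+z^2)$, formula (2.3) reproduces both terms in the exponent.

## A Proofs for the approximation theorem

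### A.1 Setting and notation

The generator of $J$ is
$$\mathcal Df(w)=A\;{\rm p.v.}\!\int\{f(w+\sigma)-f(w)\}\,|\sigma|^{-1-\beta}\,d\sigma,$$
where $A>0$ depends on $\beta$ and equals $1/\pi$ for $\beta=1$. The generator of $X$ is $L=a\partial_x+c^\beta\mathcal D$. Write $\square=\partial_t-\mathcal D$.

Fix $\delta>0$, and let $U_j$ be the closed $j\delta$-neighbourhood of $U$. Throughout, $0<t\le1$. Constants depend only on $\beta$, $U$, $\delta$ and the bounds in Assumption 1.

Put $B(z)=z^2\phi(z)-\mu(z)$ and $r=t^{1/\beta}+|w|$, and rescale:
$$\phi_t(w)=t^{-1/\beta}\phi(t^{-1/\beta}w),\qquad \mu_t(w)=t^{1/\beta}\mu(t^{-1/\beta}w),\qquad B_t=w^2\phi_t-\mu_t.$$

### A.2 Some properties of $\phi$

The density $\phi$ is smooth, even and positive. As $z\to\infty$ we have $\phi(z)=Az^{-1-\beta}+O(z^{-1-2\beta})$ [16, Section 2.5]. This expansion may be differentiated any number of times, as one sees by rotating the contour in the inversion integral.

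Direct computation gives $B'=zk\phi$, $B(\infty)=0$ and $\chi=z^2k-(1+\beta)B/\phi$. Hence, with $\langle z\rangle=1+|z|$ and any fixed $j\ge0$,
$$|\phi^{(j)}|\lesssim\langle z\rangle^{-j}\phi,\quad |k^{(j)}|\lesssim\langle z\rangle^{-\beta-j},\quad |B|\lesssim\langle z\rangle^{1-2\beta},\quad |\chi^{(j)}|\lesssim\langle z\rangle^{2-\beta-j},\tag{A.1}$$
$$\phi_t\asymp t\,r^{-1-\beta},\qquad \mu_t\asymp t\,r^{1-\beta}\asymp r^2\phi_t.\tag{A.2}$$
The definition of $k$ also gives
$$\log\phi(e^{-\tau}z)=\log\phi(z)+(1+\beta)\tau-\int_0^\tau k(e^{-\sigma}z)\,d\sigma.\tag{A.3}$$

Let $\kappa(w)=A|w|^{1-\beta}$. For $\beta>1$, let $\ell(w)=|w|^{1-\beta}\wedge|w|^{-\beta}$, which is integrable, and let
$$\mathcal Hf(w)=A\int\sigma|\sigma|^{-1-\beta}\{f(w+\sigma)-f(w)\}\,d\sigma.$$

**Lemma A.1.**

1. *The operator $\square$ annihilates $\phi_t$, $t^{-1}w\phi_t$, $t^{-1}(w\phi_t)'$ and $t^{-2}B_t'$.*
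2. *We have $\mu_t=t\,\kappa*\phi_t$, and hence $\square\mu_t=\kappa*\phi_t$.*
3. *If $\beta>1$, then $\mathcal H\mu_t=-\kappa*(w\phi_t)$, and*
$$\ell*\mu_t\lesssim\mu_t,\qquad \kappa*\big((w^2\wedge|w|)\phi_t\big)\lesssim\mu_t,\qquad |\mathcal H\mu_t|\lesssim r^{1-\beta}\mu_t.$$

*Proof.* The Fourier transform of $t^{-1}w\phi_t$ is a constant times $\operatorname{sgn}(\xi)|\xi|^{\beta-1}e^{-t|\xi|^\beta}$. So $\square$ annihilates this function and its derivatives. By scaling, $t^{-2}B_t'=-\beta\,\partial_t(t^{-1}w\phi_t)$. This proves part 1.

Part 2 is trivial for $\beta=1$, so let $\beta>1$. We have $\mathcal D(w\phi_t)=w\mathcal D\phi_t+\mathcal H\phi_t$, and part 1 then gives $w\phi_t=-t\mathcal H\phi_t$. Integration by parts gives $\mathcal Hf=(\beta-1)^{-1}\kappa*f'$ for $f=\phi_t$ and $f=\mu_t$. The first choice yields
$$t(\kappa*\phi_t)'=-(\beta-1)w\phi_t=\mu_t'.$$
Both $\kappa*\phi_t$ and $\mu_t$ vanish at infinity, which proves part 2. The second choice yields the identity in part 3.

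For the bounds, split each integral over the shift $\sigma$ at $|\sigma|=r/2$. On the near part, $t^{1/\beta}+|w+\sigma|\asymp r$. We also use $|w|\le r$, $\ r\ell(r)\le1$ and $\mu_t(w+\sigma)\lesssim t|w+\sigma|^{1-\beta}$.

- In the first bound, the regions $|\sigma|\le r/2$ and $|\sigma|\ge2r$ contribute $O(tr^{1-\beta}\int\ell)$. The remaining region contributes $O(t\ell(r)r^{2-\beta})$.
- In the second, $(w^2\wedge|w|)\phi_t\lesssim t\ell(r)$. The near part is $O(t\ell(r)r^{2-\beta})$ and the far part is $O(tr^{1-\beta}\int\ell)$.
- In the third, the near part is $O(tr^{2-2\beta})$ because $|\mu_t'|\lesssim tr^{-\beta}$. In the far part, the term $\mu_t(w)$ drops out by oddness. What remains is $O(t\int_{|\sigma|>r/2}|\sigma|^{-\beta}|w+\sigma|^{1-\beta}d\sigma)=O(tr^{2-2\beta})$. ∎

### A.3 A change of variable

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $U_2$ and supported in $U_3$. In this subsection and the next, replace $(a,c)$ by $(\eta a,\ \eta c+1-\eta)$. All bounds on the coefficients are then global.

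Let $G$ solve $G'=c(G)$ with $G(0)=0$. Define
$$b=\frac ac\circ G,\qquad W=\frac{\beta-1}2\,\frac{ac'}c\circ G,\qquad
\rho(u,v)=\Big(\frac{G'(u)G'(v)(u-v)^2}{(G(u)-G(v))^2}\Big)^{(1+\beta)/2}.$$
Note that $b'=\omega\circ G$.

The function $\rho$ is symmetric, bounded away from zero and of class $\mathcal C_b^4$. It equals $1$ on the diagonal, so by symmetry its gradient vanishes there. Taylor's formula gives
$$\rho(u,v)=1+s(u,v)(u-v)^2,$$
with $s$ symmetric and of class $\mathcal C_b^2$. On the diagonal,
$$s(v,v)=\frac{1+\beta}{12}\Big(\frac{G'''}{G'}-\frac32\frac{G''^2}{G'^2}\Big)(v)=\frac{1+\beta}{12}\,S(G(v)).$$
Symmetry then implies
$$|\partial_1s-\partial_2s|(u,v)\lesssim|u-v|\wedge1,\qquad
\frac{s(u,v)}{1+\beta}=\frac{S(G(u))+S(G(v))}{24}+O(|u-v|^2).\tag{A.4}$$

Define
$$Kf(u)=\int s(u,v)\,\kappa(u-v)\,f(v)\,dv.$$
Since $s$ and $\rho$ are bounded, the kernel of $K$ is $O(|u-v|^{1-\beta}\wedge|u-v|^{-1-\beta})$.

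**Lemma A.2.** *For $f\in\mathcal C_b^2$,*
$$L\big[c^{(\beta-1)/2}\,f\circ G^{-1}\big]=c^{(\beta-1)/2}\,(\mathcal Lf)\circ G^{-1},\qquad \mathcal L=\mathcal D+K+b\,\partial_u+W.$$

*Proof.* The drift gives $b\partial_u+W$ by the chain rule. Let $x=G(u)$, and cut the principal value at distance $c(x)\varepsilon$ from $x$. Substitute $y=G(v)$ and divide by $c(x)^{(\beta-1)/2}$. The jump part becomes the limit, as $\varepsilon\to0$, of
$$A\int_{v\notin[u-\varepsilon_-,\,u+\varepsilon_+]}\frac{\rho(u,v)f(v)}{|u-v|^{1+\beta}}\,dv-\frac{2A}\beta\,\varepsilon^{-\beta}f(u),$$
where $\varepsilon_\pm=\varepsilon\mp\frac12c'(x)\varepsilon^2+O(\varepsilon^3)$.

Near both endpoints the integrand is $\varepsilon^{-1-\beta}(f(u)+O(\varepsilon))$. The $\varepsilon^2$ terms in $\varepsilon_\pm$ have opposite signs, so replacing $\varepsilon_\pm$ by $\varepsilon$ changes the integral by $O(\varepsilon^{2-\beta})$. Writing $\rho=1+s\,(u-v)^2$, we obtain the limit $\mathcal Df+Kf$. ∎

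### A.4 An approximate solution of the backward equation

Fix $v$. Let $\xi_t$ solve $\dot\xi_t=-b(\xi_t)$ with $\xi_0=v$. Put $w=u-\xi_t$, $\ b_j=b^{(j)}(v)$ and $W_j=W^{(j)}(v)$. Define $f_t=\phi_t+f_t^{(1)}+f_t^{(2)}$, where
$$f_t^{(1)}(w)=t\Big\{\big(W_0+\tfrac12W_1w-\tfrac12b_1\big)\phi_t+\big(\tfrac12b_1w+\tfrac14b_2w^2\big)\phi_t'-\tfrac1{12}b_2B_t'\Big\},$$
$$f_t^{(2)}(w)=s(\xi_t+w,\xi_t)\,\mu_t(w).$$

**Lemma A.3.** *Uniformly in $u$ and $v$,*
$$\big|(\mathcal L_u-\partial_t)\,[f_t(u-\xi_t)]\big|\lesssim t\phi_t(w)+\mu_t(w)+t.$$

*Proof.* Let $\mathcal A=\{b(\xi_t+w)-b(\xi_t)\}\partial_w+W(\xi_t+w)$. In the coordinates $(t,w)$, the expression to be bounded is
$$\big(\mathcal A\phi_t-\square f^{(1)}\big)+\big(K\phi_t-\square f^{(2)}\big)+(\mathcal A+K)\big(f^{(1)}+f^{(2)}\big).$$

*First term.* Since $B_t'=w^2\phi_t'+(1+\beta)w\phi_t$, Lemma A.1 gives
$$\square(t\phi_t)=\phi_t,\qquad \square(tw\phi_t)=2w\phi_t,\qquad \square(tw\phi_t')=2w\phi_t'+\phi_t,$$
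$$\square(tB_t')=3B_t',\qquad \square(tw^2\phi_t')=2w^2\phi_t'+B_t'.$$
Therefore
$$\square f^{(1)}=\big(b_1w+\tfrac12b_2w^2\big)\phi_t'+(W_0+W_1w)\phi_t.$$
As $|\xi_t-v|\lesssim t$, Taylor's formula gives
$$b(\xi_t+w)-b(\xi_t)=b_1w+\tfrac12b_2w^2+O\big(|w|(t+w^2)\big)\tag{A.5}$$
and $W(\xi_t+w)=W_0+W_1w+O(t+w^2)$. So the first term is $O((t+w^2)\phi_t)$, which suffices by (A.2).

*Second term.* Evaluate $s$ and its derivatives at $(u,\xi_t)$. If $\beta=1$, then $\kappa=1/\pi$ and $\mu_t=t/\pi$. Because $s\in\mathcal C_b^2$, both $K\phi_t$ and $\square f^{(2)}$ equal $s/\pi+O(t)$.

If $\beta>1$, expand $s$ to first order, with remainder $O(\sigma^2\wedge|\sigma|)$ for a shift $\sigma$. We expand in the second variable for $K\phi_t$ and in the first for $\mathcal Df^{(2)}$. Lemma A.1 gives
$$K\phi_t=s\,\kappa*\phi_t-\partial_2s\;\mathcal H\mu_t+O(\mu_t),$$
$$\square f^{(2)}=s\,\kappa*\phi_t-\partial_1s\;\mathcal H\mu_t+O(\mu_t).$$
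The last remainder includes the time derivative of $s(\xi_t+w,\xi_t)$. By (A.4), the difference is $O((r\wedge1)r^{1-\beta}\mu_t+\mu_t)=O(\mu_t)$.

*Third term.* The coefficient of $\partial_w$ in $\mathcal A$ is $O(|w|\wedge1)$, and $w\phi_t$ is bounded. Hence (A.1) gives
$$|f^{(1)}|+|\mathcal Af^{(1)}|\lesssim t\phi_t+t,\qquad |f^{(2)}|+|\mathcal Af^{(2)}|\lesssim\mu_t.$$
The kernel of $K$ has bounded $L^1$ norm and is $O(\kappa)$, so $|Kf^{(1)}|\lesssim t\kappa*\phi_t+t=\mu_t+t$. Finally, $|Kf^{(2)}|\lesssim\ell*\mu_t\lesssim\mu_t$ if $\beta>1$, and $|Kf^{(2)}|\lesssim t$ if $\beta=1$. ∎

### A.5 Proof of Theorem 2.1

For $x=G(u)\in\mathbb R$ and $y=G(v)\in U$, set
$$Q_t(x,y)=\eta(x)\,\frac{G'(u)^{(\beta-1)/2}}{G'(v)^{(\beta+1)/2}}\,f_t(u-\xi_t),\qquad R_t=(L_x-\partial_t)Q_t.$$
Here $L$ has the original coefficients again. Since $|\xi_t-v|\lesssim t\le t^{1/\beta}$, we have $r\asymp t^{1/\beta}+|y-x|$. So $w$ may be replaced by $y-x$ in the bounds above.

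**Step 1: comparison of $p_h$ with $Q_h$.** The function $Q_t(\cdot,y)$ is supported in $U_3$ and has bounded $L^1$ norm. Where $|x-y|\ge\delta/2$, the function $f_t$ and its first two space derivatives are $O(t)$, and its time derivative is $O(1)$.

For $x\in U_1$, the cutoff $\eta$ therefore changes $R_t$ by $O(t)$, and Lemmas A.2 and A.3 apply. For $x\notin U_1$ we have $|\mathcal DQ_t|\lesssim(1+|x|)^{-1-\beta}$, which offsets the growth of $c^\beta$. Thus
$$|R_t(x,y)|\lesssim(t\phi_t+\mu_t+t)(y-x)\,1_{U_1}(x)+1_{U_1^c}(x).\tag{A.6}$$
In particular, $R$ is bounded. It is also continuous in $y$.

Itô's formula gives, for $0<\varepsilon<h\le1$,
$$\mathbb E_xQ_\varepsilon(X_{h-\varepsilon},y)=Q_h(x,y)+\int_0^{h-\varepsilon}\mathbb E_xR_{h-t}(X_t,y)\,dt.$$
As $\varepsilon\to0$, the kernel $Q_\varepsilon$ is an approximate identity in either variable, because $f_\varepsilon-\phi_\varepsilon=O(\varepsilon\phi_\varepsilon+\varepsilon^{1/\beta})$ and $v\mapsto\xi_\varepsilon$ tends to the identity in $\mathcal C^1$. Integrate against a continuous function of $y$ supported in $U$, and let $\varepsilon\to0$. Since $U$ is arbitrary, $X_h$ has a continuous density, and
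$$p_h(x,y)=Q_h(x,y)+\int_0^h\mathbb E_xR_{h-t}(X_t,y)\,dt\qquad(y\in U).\tag{A.7}$$

Boundedness of $R$ first gives $p_t(x,y)\lesssim|Q_t|+t\lesssim\phi_t(y-x)$ on $U\times U$. The same argument gives this bound on every compact square, in particular on $U_1\times U_1$. Dynkin's formula for a smooth bump function gives, locally uniformly in $x$ and for each fixed $\delta$,
$$\mathbb P_x\Big(\sup_{t'\le t}|X_{t'}-x|\ge\delta\Big)\lesssim t.\tag{A.8}$$

Insert these two bounds and (A.6) into (A.7). We have $\phi_t*\phi_{h-t}=\phi_h$, and $\phi_t*\mu_{h-t}\le\mu_h$ by Lemma A.1. Hence, for $x,y\in U$,
$$|p_h-Q_h|\lesssim h\,(h\phi_h+\mu_h+h)\lesssim h(h+r^2)\,\phi_h.\tag{A.9}$$
The last step uses $h\lesssim\mu_h\asymp r^2\phi_h$ on bounded sets.

**Step 2: comparison of $Q_h$ with $q_h$.** Now $t=h$ is small, $x,y\in U$ and $\xi=\xi_h$. Write $\simeq$ for equality up to $O(h(h+r^2))$, and evaluate $\rho$ and $s$ at $(u,\xi)$.

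Since $\rho=1+sw^2$, we have $f_h=\rho\phi_h+f_h^{(1)}-sB_h$. By (A.1), the last two terms are $O(h\phi_h)$. Hence $Q_h\asymp\phi_h$. As $1/\rho=1+O(r^2)$, also
$$\log f_h\simeq\log(\rho\phi_h)+\frac{f_h^{(1)}-sB_h}{\phi_h}.\tag{A.10}$$

Let $u_+=G^{-1}(x_+)$, $\ v_-=G^{-1}(y_-)$ and $w_*=u_+-v_-$. Expand $u_+$ and $v_-$ to second order in $h$. The two $h^2$ coefficients are the values of one Lipschitz function at $u$ and at $v$. Since $h\le r$, this gives
$$w_*=u-v+\tfrac h2\{b(u)+b(v)\}+O(h^2r).$$
The trapezoidal rule gives $v-\xi=\frac h2\{b(v)+b(\xi)\}+O(h^3)$. Combining these with (A.5),
$$w_*=w+h\big(\tfrac12b_1w+\tfrac14b_2w^2\big)+O\big(hr(h+r^2)\big).\tag{A.11}$$

Let $\tau=(1+\beta)^{-1}\log\rho(u_+,v_-)$. The definition of $\rho$ gives the exact relation
$$-z=e^{-\tau}h^{-1/\beta}w_*.$$
By (A.11), $\rho(u_+,v_-)=\rho+O(hr^2)$. Hence
$$(1+\beta)\tau\simeq\log\rho,\qquad (1+\beta)\tau=sw^2+O\big(r^2(h+r^2)\big).$$

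Put $\bar z=h^{-1/\beta}w$. The numbers $-z$, $h^{-1/\beta}w_*$ and $\bar z$ differ by $O(\langle\bar z\rangle(h+r^2))$, and $\langle\cdot\rangle\asymp h^{-1/\beta}r$ between them. On that range, $k$ and $\langle\cdot\rangle k'$ are $O(hr^{-\beta})$, while $h^{2/\beta}\chi$ and $h^{2/\beta}\langle\cdot\rangle\chi'$ are $O(hr^{2-\beta})$. Thus (A.3) and (A.11) give
$$\log\frac{\phi(z)}{h^{1/\beta}}\simeq\log(\rho\phi_h)+h\big(\tfrac12b_1w+\tfrac14b_2w^2\big)\frac{\phi_h'}{\phi_h}-\frac{s}{1+\beta}\,w^2k(\bar z).$$

Subtract this from (A.10), using
$$\frac{B_h'}{\phi_h}=wk(\bar z),\qquad w^2k(\bar z)-(1+\beta)\frac{B_h}{\phi_h}=h^{2/\beta}\chi(\bar z).$$
The bounds just stated allow us to replace $\bar z$ by $z$ in the even functions $k$ and $\chi$. The result is
$$\log f_h\simeq\log\frac{\phi(z)}{h^{1/\beta}}+h\big(W_0+\tfrac12W_1w-\tfrac12b_1\big)-\frac h{12}b_2w\,k(z)+\frac{s}{1+\beta}h^{2/\beta}\chi(z).$$

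Here $b_1=\omega(y)$. By Taylor's formula and (A.4), up to errors $O(h+r^2)$,
$$W_0+\tfrac12W_1w=\frac{W(u)+W(v)}2,\qquad -b_2w=\omega(y)-\omega(x),\qquad \frac s{1+\beta}=\frac{S(x)+S(y)}{24}.$$
Finally,
$$\log\frac{c(x_+)^{(\beta-1)/2}}{c(y_-)^{(\beta+1)/2}}-\frac h2a'(y)\simeq\log\frac{c(x)^{(\beta-1)/2}}{c(y)^{(\beta+1)/2}}+\frac h2\{W(u)+W(v)-\omega(y)\}.$$

Therefore $\log Q_h\simeq\log q_h$. By (A.9), also $\log p_h\simeq\log Q_h$. Since $r^2\lesssim h+|y-x|^2$, the theorem follows. ∎

## B Proof for the optimality theorem

Choose $\delta$ so small that $\operatorname{supp}\psi$ misses $U_4$. The two models then share the same $Q_t$. Let $R$ and $R^\psi$ be their residuals. Let $X$ and $X^\psi$ be their solutions from $x\in U$, driven by the same $J$. By (A.7),
$$p_h^\psi-p_h=\int_0^h\mathbb E\,(R^\psi_{h-t}-R_{h-t})(X_t^\psi,y)\,dt+\int_0^h\mathbb E\big[R_{h-t}(X_t^\psi,y)-R_{h-t}(X_t,y)\big]dt.$$

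Outside $U_3$ we have $Q_t=0$ and $R_t=c^\beta\mathcal DQ_t$. As $t\to0$,
$$\mathcal DQ_t(x',y)\to A|x'-y|^{-1-\beta},\tag{B.1}$$
uniformly for $y\in U$ and $x'$ in a compact neighbourhood of $\operatorname{supp}\psi$.

In the first integral, $R^\psi-R=\psi\,\mathcal DQ\gtrsim\psi$ for small $h$. Appendix A, applied on an interval containing $U$ and $\operatorname{supp}\psi$, gives $p_t^\psi\asymp\phi_t$ there. So $\mathbb E\psi(X_t^\psi)\gtrsim t$, and the first integral is $\gtrsim h^2$.

In the second integral, the two solutions agree up to and including their first entrance into $\operatorname{supp}\psi$. By (A.8), this entrance occurs by time $t$ with probability $O(t)$. By the strong Markov property, both solutions then stay within any fixed distance of the entrance point until time $h$, with conditional probability $1-O(h)$. The function $R$ is bounded, and by (B.1) it converges uniformly to a continuous function near $\operatorname{supp}\psi$. So the second integral is $o(h^2)$, uniformly in $x,y\in U$.

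Hence $p_h^\psi-p_h\gtrsim h^2$. As $p_h^\psi\lesssim hr^{-1-\beta}$,
$$\log\frac{p_h^\psi}{p_h}\ge\frac{p_h^\psi-p_h}{p_h^\psi}\gtrsim h|y-x|^{1+\beta}.\qquad∎$$

## C Proofs for the Euler quasi-posterior

Throughout this appendix, $1<\beta<2$.

### C.1 An inequality for the Fisher information

**Lemma C.1.** *Let $j(z)=zk(z)$. Then $\int j'\phi\,dz=\beta-C_\gamma>0$.*

*Proof.* We have $\int zg\phi=-1$ and $\int z^2g^2\phi=1+C_\gamma$. Hence $\int j'\phi=-\int zkg\phi=\beta-C_\gamma$.

For $z>0$, put
$$m(z)=-\frac{g(z)}z=\mathbb E[V^{-1}|z],$$
$$H(z)=\int_0^zw^2\{w\phi'+(1+\beta)\phi\}\,dw=z^3\phi(z)-(2-\beta)\int_0^zw^2\phi\,dw.$$
Then $m'=-z\operatorname{Var}(V^{-1}|z)<0$, and $mH\to0$ at infinity. Integration by parts gives
$$\beta-C_\gamma=2\int_0^\infty mH'\,dz=-2\int_0^\infty m'H\,dz.$$
It remains to show that $H>0$.

Let $V'$ have the law of $V$ reweighted by $V^{-\beta/2}$. Let $Y\sim{\rm Beta}(\beta/2,1-\beta/2)$ be independent of $V'$. Then $V$ has the law of $V'/Y$. This identity goes back to [13], and it can be checked from the moments $\mathbb EV^{-p}=2^{-p}\Gamma(1+2p/\beta)/\Gamma(1+p)$. So $\phi$ is a scale mixture of the density
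$$\phi_0(z)\propto\int_0^1e^{-yz^2/2}\,y^{(\beta-1)/2}(1-y)^{-\beta/2}\,dy.$$

Integrating $\partial_y\{e^{-yz^2/2}y^{(\beta+1)/2}(1-y)^{1-\beta/2}\}$ over $(0,1)$ gives
$$z^2\{z\phi_0'+(1+\beta)\phi_0\}=-(z^2\phi_0')'.$$
The function $H$ formed from $\phi_0$ is therefore $-z^2\phi_0'(z)>0$. This positivity is preserved under rescaling and mixing. ∎

### C.2 Estimates for the likelihood functions

From now on $r=h^{1/\beta}+|y-x|$.

**Lemma C.2.** *Uniformly in $\theta$ and in $x,y\in U$,*
$$\log(p_h/p_h^E)=\lambda_h+O(hr^{2-\beta}),$$
*where, with $\epsilon$ as in (2.2) and the coefficients evaluated at $x$,*
$$\lambda_h=-\frac{h^{1/\beta}}2\,c'\,j(\epsilon)-\frac h2\Big(a'+\frac{ac'}c\Big)\{1+\epsilon g(\epsilon)\}-\frac{h^{2-1/\beta}}2\,\frac{aa'}c\,g(\epsilon).$$

*Proof.* The error in Theorem 2.1 is $O(hr^{2-\beta})$. So are the terms with $k$ and $\chi$ in (2.3).

Write $z=e^{-\tau}\epsilon_*$, where now
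$$\tau=\frac12\log\frac{c(x_+)c(y_-)}{c(x)^2}=\frac{c'}{2c}(y-x)+O(r^2),\qquad
\epsilon_*=\epsilon-\frac h2\,\frac{a(y)-a(x)}{h^{1/\beta}c}.$$
The prefactor in (2.3) equals $(h^{1/\beta}c)^{-1}(c(x_+)/c)^\beta e^{-(1+\beta)\tau}$. By (A.3) and (A.1),
$$\log\frac{p_h}{p_h^E}=\frac{\beta h}2\frac{ac'}c-\frac h2a'-\frac{c'}{2c}(y-x)k(\epsilon)-\frac{h\,a'(x)\,(y-x)}{2h^{1/\beta}c}\,g(\epsilon)+O(hr^{2-\beta}).$$
Now substitute $y-x=ha+h^{1/\beta}c\,\epsilon$. ∎

It suffices to work on the event that the path stays in a fixed compact interval $U$. In each sum over $n$ we insert the predictable factor $1_U(X_{(n-1)h})$ without further mention.

By (A.1), $|\lambda_h|\lesssim h^{1/\beta}$. Apply Lemma C.2 on $U_1$. Outside $U_1$ both densities have mass $O(h)$, so
$$\sup_{x\in U}\int|p_h-p_h^E|(x,y)\,dy\lesssim h^{1/\beta}.\tag{C.1}$$

Let $D_N$ be the diagonal matrix with entries $\sqrt Nh^{1-1/\beta}$ for $\alpha$ and $\sqrt N$ for $\gamma$. From now on, $u=(u_\alpha,u_\gamma)=D_N(\theta-\theta_0)$, and bars denote laws of $u$. Put
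$$\Delta_N=D_N^{-1}\partial_\theta\log\mathbb L_N^E(\theta_0),\qquad \mathcal N_N=N(I^{-1}\Delta_N,\,I^{-1}).$$
We need a weighted form of the Bernstein–von Mises theorem in [8, Theorem 2.1]. The proof uses standard tools of quasi-likelihood analysis [15].

**Lemma C.3.** *We have $\Delta_N=O_p(1)$, and $\int e^{|u|}\,|\bar\Pi_N^E-\mathcal N_N|(du)\to0$ in probability.*

*Proof.* The normalized score of the $n$th step is
$$Y_n(\theta)=-\Big(\frac{\partial_\alpha a}c\,g(\epsilon),\ \frac{\partial_\gamma c}c\,\{1+\epsilon g(\epsilon)\}\Big).$$
It is bounded, and so is its $\theta$-derivative, whatever the value of $X_{nh}$. Let $\bar Y_n(\theta)$ be its mean when $X_{nh}$ is drawn from the Euler density at $\theta_0$, given $X_{(n-1)h}$. Put $M_N=N^{-1/2}\sum_n(Y_n-\bar Y_n)$, so that $M_N(\theta_0)=\Delta_N$.

By (C.1), $M_N$ is a normalized sum of bounded martingale differences plus a term that is uniformly $O(\delta_N)$. Burkholder's inequality bounds every moment of the martingale part and of its $\theta$-derivative. By Morrey's embedding on $\Theta$, a Hölder norm of that part is $O_p(1)$.

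Let ${\rm KL}(d,\tau)$ be the Kullback–Leibler divergence of $\phi$ with respect to $e^{-\tau}\phi(e^{-\tau}(\cdot-d))$. Then
$$\log\frac{\mathbb L_N^E(\theta)}{\mathbb L_N^E(\theta_0)}=u^\top\!\int_0^1M_N\big(\theta_0+t(\theta-\theta_0)\big)\,dt-\sum_n{\rm KL}(d_n,\tau_n),$$
where, at $x=X_{(n-1)h}$,
$$d_n=h^{1-1/\beta}\,\frac{a(x,\alpha)-a(x,\alpha_0)}{c(x,\gamma_0)},\qquad \tau_n=\log\frac{c(x,\gamma)}{c(x,\gamma_0)}.$$
The function ${\rm KL}$ is smooth and is positive away from the origin. At the origin it vanishes and has Hessian $\operatorname{diag}(C_\alpha,C_\gamma)$. So ${\rm KL}\gtrsim d^2+\tau^2$ on bounded sets.

Consider the functions $\{a(\cdot,\alpha)-a(\cdot,\alpha_0)\}^2/|\alpha-\alpha_0|^2$. They are bounded and equicontinuous on $U$, so their Riemann sums along the path converge uniformly in $\alpha$. By Assumption 2 and compactness, the limits are bounded away from zero. The same holds for $\log c$. Hence $\sum_n{\rm KL}(d_n,\tau_n)\ge\nu|u|^2$ for all $\theta$ and all large $N$, with a random $\nu>0$.

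The log-likelihood ratio is therefore at most $O_p(1)|u|-\nu|u|^2$ everywhere. Uniformly for bounded $u$, it equals $u^\top\Delta_N-\frac12u^\top Iu+o_p(1)$. Dominated convergence and the assumption on the prior complete the proof. ∎

### C.3 Proof of Theorem 3.1

Let $\Lambda_N(\theta)=\sum_n\lambda_h(X_{(n-1)h},X_{nh})$. On $U\times U$ we have $p_h\lesssim\phi_h(y-x)$. Also $\int r^{2-\beta}\phi_h\lesssim h^{2/\beta-1}$, because $\beta>1$. So Lemma C.2 gives
$$\sup_\theta\Big|\log\frac{\mathbb L_N}{\mathbb L_N^E}-\Lambda_N\Big|=O_p(h^{2/\beta-1})=O_p(\delta_N^2).\tag{C.2}$$

Next,
$$\delta_N^{-1}D_N^{-1}\partial_\theta\Lambda_N=\frac1N\sum_n\big(h^{-1}\partial_\alpha\lambda_h,\ h^{-1/\beta}\partial_\gamma\lambda_h\big).\tag{C.3}$$
We have $\partial_\alpha\epsilon=-h^{1-1/\beta}\partial_\alpha a/c$ and $\partial_\gamma\epsilon=-\epsilon\,\partial_\gamma c/c$. By (A.1), the summands in (C.3) are bounded and Lipschitz in $\theta$, uniformly in $n$ and $N$. Up to errors $O(h^{1-1/\beta})$,
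$$h^{-1}\partial_\alpha\lambda_h=\frac{c'\partial_\alpha a}{2c}\,j'(\epsilon)-\frac12\,\partial_\alpha\Big(a'+\frac{ac'}c\Big)\{1+\epsilon g(\epsilon)\},$$
$$h^{-1/\beta}\partial_\gamma\lambda_h=-\frac{\partial_\gamma c'}2\,j(\epsilon)+\frac{c'\partial_\gamma c}{2c}\,\epsilon j'(\epsilon).$$

Under $\phi$, the function $1+zg$ has mean zero, as do the odd functions $j$ and $zj'$. By Lemma C.1, $j'$ has mean $\beta-C_\gamma$. By (C.1) and the martingale law of large numbers, (C.3) at $\theta_0$ converges in probability to $(\zeta,0)$.

Together with (C.2), this shows that $d\bar\Pi_N/d\bar\Pi_N^E\propto\exp\{\delta_NZ_N(u)\}$, where
$$\sup_u\frac{|Z_N(u)|}{1+|u|}=O_p(1),$$
and $Z_N(u)\to\zeta^\top u_\alpha$ in probability, uniformly on bounded sets. In particular,
$$(1+|u|)\,\big|e^{\delta_NZ_N}-1-\delta_NZ_N\big|\le O_p(\delta_N^2)\,e^{|u|}.$$

Normalize and apply Lemma C.3. In the norm $\int(1+|u|)\,|\cdot|(du)$,
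$$\delta_N^{-1}\big(\bar\Pi_N-\bar\Pi_N^E\big)(du)=\zeta^\top\big(u-I^{-1}\Delta_N\big)_\alpha\;\mathcal N_N(du)+o_p(1).$$
The signed measure on the right has total variation $(\frac2\pi\zeta^\top I_\alpha^{-1}\zeta)^{1/2}$, which is the first limit. Its integral against $u_\alpha$ is $I_\alpha^{-1}\zeta$. Since $\delta_N/(\sqrt Nh^{1-1/\beta})=h^{2/\beta-1}$, this is the second limit. ∎
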